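# Reproducible Ordering of Base Distributions in Mutual Contamination Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demixing recovers the $L$ base distributions of a mutual contamination model from $M$ contaminated samples, but only up to a permutation. We ask how likely it is that two analysts, running the same estimator on independent data, list the base distributions in the same order. The best worst-case probability is the reciprocal of an integer $\ell(M,L)$. We determine this integer exactly for every $L$ and all sufficiently large $M$: for $L\ge10$ it is the largest power of two dividing $L!$. When $M/L\to\infty$ and $\log M=o(L)$, it is $(2/3+o(1))LM$. If the first analyst may send a hint to the second, the number of distinct hints needed for agreement with high probability is $2\lfloor L/3\rfloor M-\Theta(L^2)$. The upper bounds hold under joint irreducibility. The lower bounds hold at every sample size, even for topics with disjoint supports in a finite vocabulary.

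## 1. Introduction

A topic model is reported as a numbered list, and later work refers to its entries by number. When the study is repeated, one would like the first topic to come first again. This paper determines how far that can be guaranteed.

We work with mutual contamination models (Blanchard and Scott, 2014; Katz-Samuels et al., 2019). The learner receives $n$ independent observations from each of
$$\tilde P_i=\sum_{j=1}^L\pi_{i,j}P_j,\qquad i=1,\dots,M,$$
or in short $\tilde P=\Pi P$. The base distributions $P=(P_1,\dots,P_L)$ and the row-stochastic mixing matrix $\Pi$ are unknown.

Katz-Samuels et al. (2019) recover $P$ in its given order when the noise is low or partial labels are available. With only a rank condition on $\Pi$, their Demix algorithm recovers a permutation of $P$. The given order is then meaningless, but one might hope to replace it by a convention. For $M=L=2$, Demix supplies one: list the residue of $\tilde P_1$ with respect to $\tilde P_2$ first. For $M=L=3$ there is a difficulty. The matrices with entries
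$$\pi_{i,j}(t)=\tfrac13\bigl(1+\cos(t+2\pi(i-j)/3)\bigr)$$
all have full rank, and increasing $t$ by $2\pi/3$ permutes their columns cyclically. Any convention for ordering the columns must therefore jump somewhere, and near the jump sampling noise decides the order. We study two versions of this problem.

**Ordering without Communication:** Two analysts run the same estimator, with independent data and independent random seeds. How large can we make the probability that both are accurate and their orders agree?

**Ordering with a Hint:** The first analyst also sends one of $k$ symbols to the second. How large must $k$ be for this probability to approach one?

Our contributions are as follows. (i) We show that the answers are $1/\ell(M,L)$ and $c(M,L)$, for two integers determined by the set of full-rank mixing matrices. (ii) We determine $c(M,L)$ up to an additive $O(L^2)$, and exactly for $L\le3$. (iii) We show that $\ell(M,L)$ obeys the same bounds to leading order when $\log M=o(L)$. (iv) We show that $\ell(M,L)$, unlike $c(M,L)$, stops growing with $M$, and we compute its final value:

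| $L$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $L\ge10$ |
|---|---|---|---|---|---|---|---|---|---|
| $\ell(M,L)$ for large $M$ | 2 | 6 | 8 | 10 | 18 | 18 | 128 | 162 | largest power of 2 dividing $L!$ |

Thus with three topics and many documents, nothing beats a uniformly random order in the worst case. With ten topics, the optimal probability is $1/256$, whereas a random order gives $1/3628800$.

### 1.1 Notation

Throughout, $M\ge L\ge2$. Unless stated otherwise, $G$ is the symmetric group on $[L]=\{1,\dots,L\}$. It acts on $L$-tuples by $(\sigma x)_j=x_{\sigma^{-1}(j)}$. Hence it acts on $P$, on the columns of $\Pi$, and on $\theta=(\Pi,P)$, leaving $\Pi P$ unchanged. A *$G$-map* is a continuous equivariant map. We write $X^H$ for the fixed set of a subgroup $H$, $N(H)$ for its normalizer, and $|G|_p$ for the largest power of the prime $p$ dividing $|G|$. Finally, $W_r=\{x\in\mathbb R^r:\sum_i x_i=0\}$.

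## 2. Related Work

### 2.1 Demixing and Replicability

Recent work on demixing, such as Fan et al. (2026) and de la Fuente and Thaler (2026), concerns recovery of the components. Work on label switching, such as Stephens (2000), aligns several fits that are all available to one analyst. Our analysts cannot compare their fits.

Our criterion is a form of global stability. Chase et al. (2023) proved that the optimal stability of a concept class is the reciprocal of its list replicability number, and used topology to find hard distributions. Theorem 4 adapts this principle to orders. The main work here is to evaluate the resulting integers.

### 2.2 Ordering Point Configurations

Dym et al. (2024) study continuous random orderings, which they call robust frames. For $L$ distinct points in $\mathbb R^d$, they construct frames supported on $O(Ld)$ orders. When points may coincide, they prove a lower bound of about $L/2$.

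The number $c(M,L)$ is a Schwarz genus, the invariant that Smale (1987) used for root finding. The preprints arXiv:2612.34510 (for $d=2$) and arXiv:2612.29248 determine the genus for configurations of distinct points. The latter shows that the Vassiliev–Karasev lower bound (Karasev, 2009) is sharp. It also describes frames as equivariant maps, as we do, and bounds their size from below on configuration spaces.

Applied to the columns of $\Pi$, these results give upper bounds of $(1+o(1))LM$ for large $L$. Their lower bounds do not transfer, because our columns must be linearly independent. We show that independence changes the constant to $2/3$. Theorem 2 also gives the exact optimal frame size for distinct points in all sufficiently large dimensions.

### 2.3 Equivariant Maps

Blagojević and Karasev (2012) compute the genus of a Stiefel manifold under *signed* permutations, where the dimension bound is attained. For our action it generally is not. Basu and Kundu (2021) compute cohomological indices of Stiefel manifolds for elementary abelian groups that permute the frame vectors regularly.

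Bartsch (1992) proved weak Borsuk–Ulam theorems for $p$-groups. Avvakumov and Kudrya (2021) map every compact free $G$-space to the boundary of the simplex on $[L]$, provided $L$ is neither a prime power nor twice one. These are the closest results we know to Theorem 2, which decides the question for every skeleton of the simplex on any finite group.

Several techniques are borrowed. Reduction to Sylow subgroups appears in Özaydin (1987), and fiberwise joins with stable-range arguments appear in arXiv:2612.34510. Our Koszul construction follows Benson and Carlson (1994). Our obstruction theory over $p$-subgroups follows Jackowski et al. (1992).

## 3. Conditions and Definitions

We use the identifiability conditions of Katz-Samuels et al. (2019).

**(A)** $P_1,\dots,P_L$ are jointly irreducible: if $\sum_j\gamma_jP_j$ is a distribution, then every $\gamma_j\ge0$.

**(B2)** $\Pi$ has full column rank.

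The sample space is Euclidean. Fix a countable VC class $\mathcal E$ that determines probability measures, such as the rational rectangles. Put $\|F\|=\sup_{E\in\mathcal E}|F(E)|$, taking the maximum over entries for tuples.

A *class* $\mathcal K$ is a nonempty $G$-invariant set of pairs satisfying **(A)** and **(B2)** that is compact for the metric $\max_{i,j}|\pi_{i,j}-\pi'_{i,j}|+\|P-P'\|$. A *tolerance* for $\mathcal K$ is a number $\delta>0$ with
$$2\delta<\min_{\theta\in\mathcal K}\min_{i\ne j}\|P_i-P_j\|.$$

An estimator is a measurable, possibly randomized, procedure returning an $L$-tuple $Q$ of finite signed measures. We say that $Q$ *has order $\sigma$ at $\theta$* if $\|Q-\sigma^{-1}P\|<\delta$. An output has at most one order.

**Definition 1.** The *agreement* of an estimator at $\theta$ is
$$\sum_{\sigma\in G}\Pr_\theta(Q\text{ has order }\sigma)^2.$$
A *protocol with $k$ hints* consists of a first estimator, which also returns some $t\in[k]$, and estimators $B_1,\dots,B_k$. Its agreement is the probability that the first output and the output of $B_t$, run with independent data and randomness, have a common order.

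## 4. Ordering Rules for the Population Case

Let $\mathcal M$ be the set of mixing matrices satisfying **(B2)**. Let $Y_k$ be the set of probability vectors on $G$ with at most $k$ nonzero entries. Let $J_k$ be the set of probability vectors on $[k]\times G$ with at most one nonzero entry in each set $\{t\}\times G$. The group acts on both by left translation. The space $J_k$ is the $k$-fold join of $G$, so it is free, $(k-1)$-dimensional and $(k-2)$-connected.

**Definition 2.** $\ell(M,L)$ is the least $k$ for which there is a $G$-map $\mathcal M\to Y_k$. Likewise, $c(M,L)$ is the least $k$ for which there is a $G$-map $\mathcal M\to J_k$.

A map to $Y_k$ randomizes continuously among at most $k$ orders. A map to $J_k$ provides $k$ deterministic conventions, each continuous on an open set, with these sets covering $\mathcal M$. Summing over $t$ shows that $\ell\le c$.

Let $V$ be the Stiefel manifold of linear isometries $W_L\to W_M$. We identify its elements with the $M\times L$ matrices $U$ satisfying $\mathbf 1^TU=0$ and $U^TU=I-\mathbf 1\mathbf 1^T/L$.

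**Lemma 1.** *There are $G$-maps $\mathcal M\to V$ and $V\to\mathcal M$. Hence $V$ may replace $\mathcal M$ in Definition 2.*

*Proof.* Restrict $\Pi$ to $W_L$ and project orthogonally onto $W_M$. The result is injective, since $\Pi w=a\mathbf 1=\Pi(a\mathbf 1)$ forces $w=a\mathbf 1$ and so $w=0$. Its polar factor gives the first map.

For the second, put $\Pi_U=(\mathbf 1\mathbf 1^T+U)/L$. Its entries are nonnegative and its rows sum to one. It sends $\mathbf 1$ to $\mathbf 1$ and maps $W_L$ injectively into $W_M$, so it has rank $L$. ∎

For $L=2$, $V$ is the antipodal sphere $S^{M-2}$. Thus $c(M,2)=M-1$ by the Borsuk–Ulam theorem. Also $\ell(2,2)=1$, while connectedness gives $\ell(M,2)=2$ for $M\ge3$.

### 4.1 Growth with the Number of Contaminated Distributions

**Theorem 1.** *Let $L\ge3$ and $m=\lfloor L/3\rfloor$, and put*
$$N_-=m(2M-2L+2m-1)+1,\qquad N_+=m(2M-2m-3)+1.$$
*Then $c=c(M,L)$ and $\ell=\ell(M,L)$ satisfy*
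$$N_-\le c\le N_+,\qquad N_--(2M-5)\lfloor\log_3\ell\rfloor\le\ell\le N_+.$$

In particular, $c(M,3)=2M-4$ and $\ell(3,3)=2$, and $\ell=1$ only when $M=L=2$. Moreover,
$$N_-=\tfrac23LM-\tfrac49L^2+O(M),\qquad N_+=\tfrac23LM-\tfrac29L^2+O(M).$$
If $\log M=o(L)$, the logarithmic correction is $o(LM)$. Then $\ell=\Theta(LM)$, and $\ell=(2/3+o(1))LM$ if also $M/L\to\infty$.

The lower bounds come from running the three-topic example of the introduction on $m$ disjoint triples at once. For the upper bound, it suffices to treat one Sylow subgroup at a time. Each acts faithfully on a subspace of $W_L$ of dimension at most $2m$, and the prime $3$ attains this dimension.

### 4.2 Arbitrarily Many Contaminated Distributions

The next result holds for every finite group. For a prime $p$ dividing $|G|$, let $\epsilon_p=1$ if a Sylow $p$-subgroup equals its normalizer, and let $\epsilon_p=2$ otherwise. Define
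$$\beta(G)=\max_{p\,\mid\,|G|}\epsilon_p|G|_p.$$
Let $EG$ be a contractible free $G$-complex.

**Theorem 2.** *For a nontrivial finite group $G$, the following are equivalent:*

1. *$k\ge\beta(G)$.*
2. *There is a $G$-map $EG\to Y_k$.*
3. *Every finite free $G$-complex has a $G$-map to $Y_k$.*

**Theorem 3.** *For all $M\ge L\ge2$,*
$$\ell(M,L)\le\max\Bigl(\{|G|_2\}\cup\{2|G|_p:\ p\le L\text{ an odd prime}\}\Bigr),$$
*with equality for all sufficiently large $M$, depending on $L$. For $L\ge10$ the right side equals $2^{L-s_2(L)}$, where $s_2(L)$ is the number of ones in the binary expansion of $L$.*

There are two main ideas. First, a probability vector fixed by a subgroup $H$ is supported on whole cosets of $H$. So $Y_k^H$ is a skeleton of a simplex, and it becomes highly connected as $H$ shrinks. After completion at a prime, this connectivity is enough to construct a map. Second, the proof of the Sullivan conjecture supplies the converse. For each Sylow subgroup $S$, it forces $Y_k^S$ to have a component preserved by $N(S)$. That condition produces the factor $\epsilon_p$.

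The space of $L$ distinct points in $\mathbb R^d$ maps equivariantly to $EG$. For $d\ge L-1$ it contains a copy of $V$ with $M=d+1$. Hence the number in Theorem 3 is also the least size of a robust frame on that space for all sufficiently large $d$.

## 5. Estimators for the Finite Sample Setting

A population rule can be applied after any consistent demixing procedure.

> **Algorithm 1** Reorder$(\hat\Pi,\hat P\mid\mu)$
>
> **Input:** an estimate $(\hat\Pi,\hat P)$ and a $G$-map $\mu:\mathcal M\to Y_\ell$
> 1. Draw $\sigma$ from $\mu(\hat\Pi)$.
> 2. **Return** $\sigma^{-1}\hat P$.

Although it consults only $\hat\Pi$ when choosing the order, this procedure is optimal among all estimators.

**Theorem 4.** *Write $\ell=\ell(M,L)$ and $c=c(M,L)$.*

1. *For every class $\mathcal K$ and tolerance $\delta$, there are estimators with agreement at least $1/\ell-o(1)$, and protocols with $c$ hints and agreement $1-o(1)$, uniformly over $\mathcal K$ as $n\to\infty$.*
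2. *There is a class $\mathcal K_0$, whose base distributions have disjoint supports in a fixed finite set, such that the following holds for every $n$ and every tolerance. Each estimator has agreement at most $1/\ell$ at some point of $\mathcal K_0$. Each protocol with fewer than $c$ hints has agreement at most $1/2$ at some point of $\mathcal K_0$.*

For the second statement, we turn the probabilities with which an estimator returns the various orders into a $G$-map.

## 6. Discussion

The permutation left open by demixing cannot be fixed by a convention unless $M=L=2$. Its cost grows like $LM$ at first and eventually settles at a value set by the prime factorization of $L!$. A hint of $\log_2(LM)+O(1)$ bits is necessary and sufficient to remove it.

These are minimax statements, and the hard instance may depend on the estimator and on $n$. Independence of the random seeds also matters, since analysts who share a random direction can sort the columns of $\hat\Pi$ along it.

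Three questions remain open. In the square case $M=L$, we place $\ell$ and $c$ only between $(2/9-o(1))L^2$ and $(4/9+o(1))L^2$. We give no estimate of how large $M$ must be for equality in Theorem 3. Finally, our optimal rules come from existence arguments, and we do not know whether they can be evaluated efficiently.

## Appendix A. Outline of Appendices

Appendix B proves Theorem 1, Appendix C proves Theorems 2 and 3, and Appendix D proves Theorem 4. Appendix E states the results that we quote, labeled Facts 1–5.

We often use the elementary fact that a free $G$-complex of dimension at most $r$ has a $G$-map to every $(r-1)$-connected $G$-space. We write $V_u(\mathbb R^q)$ for the manifold of orthonormal $u$-frames in $\mathbb R^q$. It has dimension $uq-u(u+1)/2$ and is $(q-u-1)$-connected.

## Appendix B. Proof of Theorem 1

### B.1 The Upper Bound

**Lemma 2.** *Let $k\ge2$, and let $X$ be a finite free $G$-complex of dimension at most $2k-3$. Suppose that for each prime dividing $|G|$ there is a Sylow subgroup $S$ with an $S$-map $X\to J_k$. Then there is a $G$-map $X\to J_k$.*

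*Proof.* We may assume that $X/G$ is connected. We need a section of $X\times_GJ_k\to X/G$. By Fact 1 with $r=k-2$, it suffices that its stable Euler class $e$ vanish.

Since $X$ is free, the group containing $e$ is the group $\{X_+,\Sigma J_k\}^G$ of equivariant stable maps, where $\Sigma$ is unreduced suspension. This is a module over the Burnside ring, and $[G/S]$ acts as restriction to $S$ followed by transfer. The restriction of $e$ is the Euler class of $X\times_SJ_k\to X/S$, which has a section. Hence $[G/S]e=0$.

The indices of the Sylow subgroups have greatest common divisor one. So an integer combination $a$ of the $[G/S]$ has cardinality one and satisfies $ae=0$. On the groups associated with a free cell, $a$ acts by its cardinality. Induction over the cells of $X$ and the five lemma show that $a$ acts invertibly on $\{X_+,\Sigma J_k\}^G$. Thus $e=0$. ∎

Put $\phi(u)=u(M-1)-u(u+1)/2$, which is nondecreasing on $\{0,\dots,M-1\}$. Let $k=\phi(2m)+1=N_+\ge2$. We verify the hypotheses of Lemma 2 for $X=V$.

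*Dimension.* Write $L-1=2m+v$, so that $0\le v\le m+1\le2m$. Then
$$\dim V=\phi(2m)+\phi(v)-2mv\le2\phi(2m)-1=2k-3.$$
For $v=0$ this uses $\phi(2m)\ge1$, and for $v>0$ it uses $\phi(v)\le\phi(2m)$.

*Sylow subgroups.* Fix a prime $p\le L$, and choose $b=\lfloor L/p\rfloor$ disjoint blocks of size $p$ in $[L]$. Consider the wreath product that rotates the blocks individually and permutes them. It has order $p^bb!$, so it contains a Sylow $p$-subgroup $S$ of $G$.

Let $\omega=e^{2\pi i/p}$. Place the real and imaginary parts of $(1,\omega,\dots,\omega^{p-1})$ on each block in turn. These vectors span an invariant subspace $W'\subseteq W_L$ on which the wreath product acts faithfully. Its dimension $u$ is $\lfloor L/2\rfloor$ for $p=2$ and $2b$ otherwise. In both cases $u\le2m$, because $\lfloor(3m+2)/2\rfloor\le2m$ for $m\ge1$.

Restricting isometries to $W'$ gives an $S$-map from $V$ to a compact free $S$-manifold of dimension $\phi(u)\le k-1$. That manifold has an $S$-map to $J_k$. Lemma 2 now gives $\ell\le c\le N_+$.

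### B.2 Lemmas for the Lower Bounds

Let $A\cong(\mathbb Z/3)^m$ be generated by $m$ disjoint 3-cycles. Then
$$H^*(A;\mathbb F_3)=\Lambda(y_1,\dots,y_m)\otimes\mathbb F_3[x_1,\dots,x_m],$$
where $y_i$ has degree one and $x_i$ is its Bockstein.

**Lemma 3.** *The map $H^*(A;\mathbb F_3)\to H^*(V/A;\mathbb F_3)$ is nonzero in degree $N_--1$. It sends every $x_i^{M-2}$ to zero.*

*Proof.* For $b\ge2$, let $F_b=V_2(\mathbb R^b)/(\mathbb Z/3)$, where the group rotates a frame in its own plane. This manifold has dimension $2b-3$. Let $y,x$ be the classes pulled back from $\mathbb Z/3$.

The map $(v,w)\mapsto[v+iw]$ makes $F_b$ a circle bundle over the quadric $\{\sum_jz_j^2=0\}\subset\mathbb{CP}^{b-1}$. The complex structure and the circle action orient $F_b$, and $O(b)$ preserves this orientation. Up to sign, $x$ is the pullback of the hyperplane class, and $y$ evaluates to one on a circle fiber. The quadric has degree two, so
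$$\langle yx^{b-2},[F_b]\rangle=\pm2\ne0\quad\text{in }\mathbb F_3.\tag{1}$$

Now decompose $W_L=C_1\oplus\dots\oplus C_m\oplus W_L^A$, where the $i$th 3-cycle rotates the plane $C_i$. Fix an isometry on $W_L^A$, which has dimension $L-1-2m$. This embeds $V_{2m}(\mathbb R^q)$ $A$-equivariantly in $V$, with $q=M-L+2m$.

Put $X_i=V_{2i}(\mathbb R^q)/(\mathbb Z/3)^i$. Forgetting the last two vectors gives an oriented bundle $X_i\to X_{i-1}$ with fiber $F_{q-2i+2}$. By (1) and repeated integration along the fibers,
$$\Bigl\langle\prod_{i=1}^my_ix_i^{q-2i},[X_m]\Bigr\rangle=\pm2^m\ne0.$$
This class has degree $m(2q-2m-1)=N_--1$, which proves the first claim.

Restriction to $C_i$ gives a map $V/A\to F_{M-1}$ along which $x$ pulls back to $x_i$. The second claim follows because $2(M-2)>\dim F_{M-1}$. ∎

The action on $Y_k$ need not be free, so its dimension alone gives no bound. The next lemma accounts for stabilizers.

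**Lemma 4.** *Let $X$ be a free $A$-complex such that every $x_i^a$ vanishes in $H^*(X/A;\mathbb F_3)$, where $a\ge1$. Let $Y$ be a finite $A$-complex of dimension at most $k-1$ whose stabilizers have rank at most $s$. If there is an $A$-map $X\to Y$, then $H^r(A;\mathbb F_3)\to H^r(X/A;\mathbb F_3)$ is zero for $r>k-1+s(2a-1)$.*

*Proof.* Extend scalars to an algebraic closure $\mathbb F$ of $\mathbb F_3$.

**Step 1: Choice of parameters.** On a subgroup $H$ of rank $t$, the $x_i$ restrict to linear forms that generate the polynomial part $\mathbb F[z_1,\dots,z_t]$ of $H^*(H;\mathbb F)$. So no prime ideal of height less than $t$ contains all the restrictions of the $x_i^a$.

A vector space over $\mathbb F$ is not a finite union of proper subspaces. We can therefore choose $f_1,\dots,f_s$ successively in the span of the $x_i^a$ so that, on every $H$ of rank $t\le s$, the elements $f_1,\dots,f_t$ form a regular sequence. The quotient $H^*(H;\mathbb F)/(f_1,\dots,f_t)$ then has top degree $t+t(2a-2)=t(2a-1)$.

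**Step 2: Vanishing.** In the derived category of $\mathbb FA$-modules, let $K_j$ be the cone of $f_j:\mathbb F[-2a]\to\mathbb F$. Put $K=K_1\otimes\dots\otimes K_s$, with $K=\mathbb F$ if $s=0$.

For $H$ of rank $t\le s$, the long exact sequences and regularity give
$$H^*(H;K_1\otimes\dots\otimes K_t)=H^*(H;\mathbb F)/(f_1,\dots,f_t).$$
Each further factor raises the top nonzero degree by at most $2a-1$. Hence $H^r(H;K)=0$ for $r>s(2a-1)$. Filtering $Y$ by skeleta and applying Shapiro's lemma gives
$$H^r(A;K\otimes C^*(Y))=0\qquad\text{for }r>k-1+s(2a-1).\tag{2}$$

**Step 3: Factorization.** Let $C$ be the singular cochain algebra of $X$, so that $H^*(A;C)=H^*(X/A;\mathbb F)$. Since $f_j$ vanishes there, the unit $\mathbb F\to C$ factors through $\mathbb F\to K_j$ in the derived category. The map $X\to Y$ also factors the unit through $C^*(Y)$.

Tensoring these factorizations and applying the cup product factors the unit as
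$$\mathbb F\to K\otimes C^*(Y)\to C^{\otimes(s+1)}\to C.$$
Apply $H^r(A;-)$ and use (2). ∎

### B.3 The Lower Bounds

A $G$-map $V\to J_c$ factors the homomorphism of Lemma 3 through the cohomology of $J_c/A$. This complex has dimension $c-1$, so $c\ge N_-$.

The barycentric subdivision of $Y_\ell$ is an $A$-complex of dimension at most $\ell-1$. The stabilizer of a probability vector acts freely on its support, so it has order at most $\ell$. Apply Lemmas 3 and 4 with $a=M-2$ and $s=\lfloor\log_3\ell\rfloor$. This gives
$$N_--1\le\ell-1+(2M-5)\lfloor\log_3\ell\rfloor,$$
which completes the proof of Theorem 1. ∎

## Appendix C. Proofs of Theorems 2 and 3

In Sections C.1 and C.2, $G$ is any nontrivial finite group. We use the simplicial model of $EG$ whose $r$-simplices are the elements of $G^{r+1}$. We regard $Y=Y_k$ as the nerve of the poset of nonempty subsets of $G$ of size at most $k$.

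For a subgroup $H$, the $H$-invariant subsets are the unions of cosets $Hg$. Hence
$$Y^H\text{ is the }(\lfloor k/|H|\rfloor-1)\text{-skeleton of the simplex on }H\backslash G.\tag{3}$$
It is empty if $k<|H|$, and otherwise it is $(\lfloor k/|H|\rfloor-2)$-connected.

For a fixed prime $p$, let $R_\infty=\lim_sR_s$ be the Bousfield–Kan $p$-completion of Fact 2.

### C.1 Construction at One Prime

**Lemma 5.** *If $k\ge\epsilon_p|G|_p$, there is a $G$-map $EG\to R_\infty Y$.*

*Proof.* Let $S$ be a Sylow $p$-subgroup. Let $Z$ be the simplicial set whose $r$-simplices are the elements of $(G/S)^{r+1}$. Its stabilizers are $p$-groups, and $Z^H$ is contractible for every $p$-subgroup $H$. The projection $G\to G/S$ gives a $G$-map $EG\to Z$.

We construct a $G$-map $f:Z\to R_\infty Y$ such that
$$f(Z^H)\subseteq R_\infty(Y^H)\quad\text{for every $p$-subgroup }H.$$
We proceed by decreasing order of stabilizers, one conjugacy class at a time.

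Fix $H$, and put $\Gamma=N(H)/H$ and $p^j=|S|/|H|$. Let $Z^{>H}$ consist of the simplices whose stabilizers strictly contain $H$. By induction, we have a $\Gamma$-map $Z^{>H}\to R_\infty(Y^H)$. It suffices to extend this to a $\Gamma$-map on $Z^H$, since translation by $G$ then handles the conjugates of $H$.

If $j=0$ and $N(S)=S$, then $Z^H$ is a point, and we send it to any point of the nonempty set $Y^H$.

In every other case, (3) shows that $Y^H$ is $\max(0,j-1)$-connected. Indeed, for $j=0$ we have $k\ge2|H|$, and for $j\ge1$ we have $\lfloor k/|H|\rfloor\ge p^j\ge j+1$.

A proper subgroup of a $p$-group is properly contained in its normalizer in that group. Therefore $Z^{>H}$ is exactly the set on which $\Gamma$ fails to act freely in $Z^H$. Moreover, the $\Gamma$-stabilizers in $Z^H$ are $p$-groups, and every $p$-subgroup of $\Gamma$ has a contractible fixed set. Since $|\Gamma|_p\le p^j$, Fact 3 gives
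$$H^r\bigl(\operatorname{Hom}_\Gamma(C_*(Z^H,Z^{>H}),B)\bigr)=0\quad\text{for }r>j\tag{4}$$
and every $\mathbb F_p\Gamma$-module $B$.

Now lift successively through the fibrations $R_s(Y^H)\to R_{s-1}(Y^H)$, keeping the prescribed map on $Z^{>H}$. By Fact 2, each fiber $F$ is a simplicial $\mathbb F_p$-vector space and is $\max(0,j-1)$-connected. In particular, it is connected and simple. Since $Z^H$ is contractible, the pulled-back coefficient systems $\pi_rF$ are $\mathbb F_p\Gamma$-modules.

The obstructions lie in the groups (4) in degree $r+1$, with $B=\pi_rF$ and $r\ge\max(1,j)$. They all vanish. The resulting compatible lifts define the required extension to $R_\infty(Y^H)$. ∎

### C.2 Proof of Theorem 2

**1 implies 2.** If $k\ge|G|$, send every point to the uniform distribution. Otherwise $k\ge3$, since $\beta(G)\le2$ only when $|G|=2$. Thus $Y$ is a simply connected finite complex.

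Lemma 5 gives a $G$-map from $EG$ to the product $\hat Y$ of the $p$-completions of $Y$, over the primes dividing $|G|$. We lift it through $Y\to\hat Y$, after replacing that map by its mapping path fibration. The fiber $F$ is connected and simple, because both spaces are simply connected.

For a finitely generated abelian group $B$, multiplication by $|G|$ is invertible on the kernel and cokernel of
$$B\to\prod_{p\,\mid\,|G|}B\otimes\mathbb Z_p.$$
This is checked directly for cyclic groups. By Fact 2 and the long exact homotopy sequence, multiplication by $|G|$ is invertible on every $\pi_rF$. The obstruction groups $H^{r+1}(G;\pi_rF)$ therefore vanish, and the lift exists.

**2 implies 3.** Every free $G$-complex has a $G$-map to $EG$.

**3 implies 1.** Fix $p$ and a Sylow $p$-subgroup $S$. For $t\ge0$, let $T_t$ be the set of simplicial $G$-maps from the $t$-skeleton of $EG$ to $R_tY$. It is nonempty by statement 3, because the source is finite and free and the target is a Kan complex. It is finite because $R_tY$ has finitely many simplices in each degree.

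Restriction and projection make the $T_t$ an inverse system of finite nonempty sets. An element of its limit is a $G$-map $EG\to R_\infty Y$. This is an $N(S)$-fixed point of $\operatorname{Map}_S(EG,R_\infty Y)$.

By Facts 2 and 4, there is an $N(S)$-equivariant bijection
$$\pi_0(Y^S)\cong\pi_0\operatorname{Map}_S(EG,R_\infty Y).$$
So $Y^S$ has a component preserved by $N(S)$. In particular it is nonempty, and $k\ge|S|$ by (3). If $k<2|S|$, then $Y^S$ is the discrete set $S\backslash G$, on which $N(S)/S$ acts freely. A preserved component then forces $N(S)=S$. Hence $k\ge\epsilon_p|S|$ for every $p$. ∎

### C.3 Proof of Theorem 3

Let $G$ again be the symmetric group. The manifold $V$ is a finite free $G$-complex, so Theorem 2 gives $\ell(M,L)\le\beta(G)$.

Theorem 2 also provides a finite free $G$-complex $X$ with no $G$-map to $Y_{\beta(G)-1}$. Since $V$ is $(M-L-1)$-connected, there is a $G$-map $X\to V$ once $M\ge L+\dim X$. For those $M$ we have $\ell(M,L)=\beta(G)$.

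By Fact 5, $\epsilon_2=1$. For an odd prime $p\le L$, partition $[L]$ into blocks $\mathbb F_p^a$ according to the base-$p$ expansion of $L$. A Sylow subgroup is the product, over the blocks, of the groups of triangular maps
$$z_i\mapsto z_i+f_i(z_1,\dots,z_{i-1}),\qquad i=1,\dots,a.$$
Negation on every block has order two and normalizes this subgroup. So $\epsilon_p=2$, and $\beta(G)$ is the stated maximum.

It remains to show that $|G|_2\ge2|G|_p$ for $L\ge10$ and odd $p$. Legendre's formula gives
$$|G|_2=2^{L-s_2(L)}\ge\frac{2^L}{L+1},\qquad|G|_p\le p^{(L-1)/(p-1)}\le3^{(L-1)/2}.$$
These bounds suffice when $(4/3)^{(L-1)/2}\ge L+1$, which holds for $L\ge24$. The table covers the remaining cases.

| $L$ | 10–11 | 12–14 | 15 | 16–20 | 21–23 |
|---|---|---|---|---|---|
| lower bound on the 2-part of $L!$ | $2^8$ | $2^{10}$ | $2^{11}$ | $2^{15}$ | $2^{18}$ |
| upper bound on each odd $p$-part | $3^4$ | $3^5$ | $3^6$ | $3^8$ | $3^9$ |

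This completes the proof. ∎

## Appendix D. Proof of Theorem 4

### D.1 Achievability

We first recall why the model is identifiable. Condition **(A)** implies that the $P_j$ are linearly independent (Blanchard and Scott, 2014). By **(B2)**, their span is that of the $\tilde P_i$. By **(A)**, the distributions in this span form a simplex with vertices $P_j$. Hence $\Pi P$ determines $\theta$ up to the action of $G$.

Let $\hat\theta=(\hat\Pi,\hat P)$ minimize, over a finite $1/n$-net of $\mathcal K$, the distance from $\hat\Pi\hat P$ to the tuple of empirical distributions. The VC inequality gives $\|\hat\Pi\hat P-\Pi P\|\to0$ in probability, uniformly over $\mathcal K$. Identifiability and compactness then give
$$\min_{\tau\in G}\operatorname{dist}(\tau\hat\theta,\theta)\to0\tag{5}$$
in the same sense.

Apply Algorithm 1. By equivariance of $\mu$, the law of its output is unchanged if $\hat\theta$ is replaced by $\tau\hat\theta$. In the analysis we may therefore assume that the identity attains the minimum in (5).

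Whenever $\|\hat P-P\|<\delta$, the output has the order $\sigma$ drawn in line 1. By uniform continuity of $\mu$ on the mixing matrices of $\mathcal K$, the agreement converges uniformly to $\sum_\sigma\mu(\Pi)(\sigma)^2$. This is at least $1/\ell$ by the Cauchy–Schwarz inequality.

For the protocol, take a $G$-map $\lambda:\mathcal M\to J_c$. The first analyst chooses the least $t$ maximizing $\sum_\sigma\lambda(\hat\Pi)(t,\sigma)$ and sends it. This maximum is at least $1/c$. Each analyst, using their own estimate, returns $\sigma^{-1}\hat P$ for the unique $\sigma$ with $\lambda(\hat\Pi)(t,\sigma)>0$. If there is no such $\sigma$, they return a fixed tuple.

The hint and the outputs are unchanged by relabeling either estimate, so we may again align both estimates with $\theta$. With probability tending uniformly to one, both estimates of $P$ are within $\delta$, and the two values of $\lambda$ differ by less than $1/c$ in every coordinate. Both analysts then select the same $\sigma$.

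### D.2 The Hard Class

The columns $u_1,\dots,u_L$ of $U\in V$ lie in the unit ball of $\mathbb R^M$, at mutual distance $\sqrt2$. Fix a finite $1/4$-net $D$ of this ball, and identify $D$ with a finite subset of the sample space. Define distributions on $D$ by
$$P_{U,j}(x)\propto(1/2-|x-u_j|)_+.$$
Their supports are disjoint, so they satisfy **(A)**. With $\Pi_U$ as in Lemma 1, the map $U\mapsto(\Pi_U,P_U)$ is continuous and equivariant. Let $\mathcal K_0$ be its image. For each $n$, the law of the data is $G$-invariant as a function of $U$, and is continuous in total variation.

Given a tolerance $\delta$, choose a larger tolerance $\delta'$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,\delta]$, and zero on $[\delta',\infty)$. For an estimator with output $Q$, put
$$f_\sigma(U)=\mathbb E_U\,\chi(\|Q-\sigma^{-1}P_U\|).$$
These functions are continuous and satisfy
$$f_{\tau\sigma}(\tau U)=f_\sigma(U),\qquad\sum_\sigma f_\sigma(U)\le1,\qquad f_\sigma(U)\ge\Pr_U(Q\text{ has order }\sigma).$$

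Suppose the agreement exceeds $1/\ell$ everywhere. Then at every $U$, at least one and at most $\ell-1$ of the $f_\sigma(U)$ exceed $1/\ell$. Normalizing the vector $\bigl((f_\sigma(U)-1/\ell)_+\bigr)_\sigma$ gives a $G$-map $V\to Y_{\ell-1}$. This contradicts the definition of $\ell$.

For a protocol with $k$ hints, define $f^t_\sigma$ in the same way from $B_t$. By independence, the agreement is at most $\max_{t,\sigma}f^t_\sigma(U)$. For each $t$, at most one $\sigma$ has $f^t_\sigma(U)>1/2$. If the agreement exceeds $1/2$ everywhere, then normalizing $\bigl((f^t_\sigma(U)-1/2)_+\bigr)_{t,\sigma}$ gives a $G$-map $V\to J_k$. Hence $k\ge c$. ∎

## Appendix E. Previous Results

**Fact 1** (Klein and Williams, 2007, Corollary 3.4). The stable cohomotopy Euler class of a fibration is the class of one pole section of its unreduced fiberwise suspension, stabilized with the other pole as basepoint. It vanishes if the fibration has a section. The converse holds if the fiber is $r$-connected and the base is a connected complex of dimension at most $2r+1$.

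**Fact 2** (Bousfield and Kan, 1972, Chapters I, II and VI). For a simplicial set $X$, the $p$-completion $X\to R_\infty X$ is the limit of a natural tower of Kan fibrations $R_sX\to R_{s-1}X$, with $R_{-1}X$ a point.

- If $X$ is $r$-connected with $r\ge0$, the fibers are $r$-connected simplicial $\mathbb F_p$-vector spaces.
- Completion induces a bijection on components.
- If $X$ is finite and simply connected, then $\pi_iR_\infty X=\pi_iX\otimes\mathbb Z_p$.
- By construction, these functors preserve inclusions, and $R_sX$ is finite in each degree when $X$ is and $s<\infty$.

**Fact 3** (Jackowski et al., 1992; Grodal, 2002). Let $\Gamma$ be a finite group with $|\Gamma|_p\le p^j$. Let $Z$ be a $\Gamma$-complex whose stabilizers are $p$-groups and in which every $p$-subgroup has a contractible fixed set. Let $Z'$ be its nonfree part. For every $\mathbb F_p\Gamma$-module $B$, the complex $\operatorname{Hom}_\Gamma(C_*(Z,Z'),B)$ has no cohomology above degree $j$.

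These cohomology groups are the higher limits $\Lambda^r(\Gamma;B)$ of Jackowski et al. Grodal identifies them with $H^{r-1}(\operatorname{Hom}_\Gamma(\mathrm{St}_*,B))$. Here $\mathrm{St}_*$ is the augmented chain complex of the poset of nontrivial $p$-subgroups, which has dimension at most $j-1$.

**Fact 4** (generalized Sullivan conjecture; Carlsson, 1991; Lannes, 1992; also due to Miller). If $S$ is a finite $p$-group and $X$ is a finite $S$-complex, the natural map $R_\infty(X^S)\to\operatorname{Map}_S(ES,R_\infty X)$ is a weak equivalence.

**Fact 5** (Weisner, 1925). A Sylow 2-subgroup of a symmetric group equals its normalizer.

## References

- S. Avvakumov and S. Kudrya. Vanishing of all equivariant obstructions and the mapping degree. *Discrete Comput. Geom.*, 2021.
- T. Bartsch. On the existence of Borsuk–Ulam theorems. *Topology*, 31, 1992.
- S. Basu and B. Kundu. The index of certain Stiefel manifolds. arXiv:2103.02500, 2021.
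- D. Benson and J. Carlson. Projective resolutions and Poincaré duality complexes. *Trans. Amer. Math. Soc.*, 342, 1994.
- P. Blagojević and R. Karasev. The Schwarz genus of the Stiefel manifold and counting geometric configurations. arXiv:1211.5003, 2012.
- G. Blanchard and C. Scott. Decontamination of mutually contaminated models. *AISTATS*, 2014.
- A. Bousfield and D. Kan. *Homotopy Limits, Completions and Localizations*. Springer, 1972.
- G. Carlsson. Equivariant stable homotopy and Sullivan's conjecture. *Invent. Math.*, 103, 1991.
- Z. Chase, S. Moran, and A. Yehudayoff. Replicability and stability in learning. arXiv:2304.03757, 2023.
- G. de la Fuente and J. Thaler. Simplex demixing: disentangling multiple light-flavor jets at colliders. arXiv:2607.24921, 2026.
- N. Dym, H. Lawrence, and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
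- J. Fan, Z. T. Ke, and Z. Shi. Optimal demixing of nonparametric densities. arXiv:2603.27457, 2026.
- J. Grodal. Higher limits via subgroup complexes. *Ann. of Math.*, 155, 2002.
- S. Jackowski, J. McClure, and B. Oliver. Homotopy classification of self-maps of $BG$ via $G$-actions, I and II. *Ann. of Math.*, 135, 1992.
- R. Karasev. The genus and the category of configuration spaces. arXiv:0905.0555, 2009.
- J. Katz-Samuels, G. Blanchard, and C. Scott. Decontamination of mutual contamination models. *JMLR*, 20, 2019. arXiv:1710.01167.
- J. Klein and E. B. Williams. Homotopical intersection theory, I. *Geom. Topol.*, 11, 2007.
- J. Lannes. Sur les espaces fonctionnels dont la source est le classifiant d'un $p$-groupe abélien élémentaire. *Publ. Math. IHÉS*, 75, 1992.
- M. Özaydin. Equivariant maps for the symmetric group. Preprint, 1987.
- S. Smale. On the topology of algorithms, I. *J. Complexity*, 3, 1987.
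- M. Stephens. Dealing with label switching in mixture models. *J. Roy. Statist. Soc. B*, 62, 2000.
- L. Weisner. On the Sylow subgroups of the symmetric and alternating groups. *Amer. J. Math.*, 47, 1925.
- The Vassiliev–Karasev lower bound for the Schwarz genus of configuration spaces is sharp. arXiv:2612.29248, 2026.
- The exact Schwarz genus and homological genus of the braid covering. arXiv:2612.34510, 2026.
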